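# The Computational Price of Model Interpolation for Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model interpolation, each client predicts with its own convex combination of a shared central model and a local model. Training the models and the weights jointly generalizes well, but the objective is not convex, even for convex hypothesis classes. We ask how close a polynomial-time learner can come to the joint optimum, and we determine the answer including the constant. For the squared loss, the optimal excess loss is $B\sqrt\tau$, where $\tau$ is the approximation error of the best interpolated models and $B$ bounds the distance between central and local models. For the cross-entropy loss, it is $1/e$ nats in the worst case. One algorithm attains both bounds for all convex classes, and it reaches the joint optimum up to statistical error when $\tau=0$. The lower bounds assume the hardness of noisy XOR and apply to predictors of any form.

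## 1 Introduction

A virtual keyboard can adapt to its user by averaging a central language model with a small model stored on the phone. A user who writes standard English may put most of the weight on the central model, and a user who writes in a regional dialect may put none. Suppose the central model is trained by gradient descent through these averages. The second user then contributes a zero gradient, even if some other central model would serve both users well.

This form of personalization, called *model interpolation*, was analyzed by Mansour, Mohri, Ro, and Suresh (2020) for federated learning (FL). They proved a generalization bound for the joint empirical minimizer and showed by an example that training the models separately can be worse by a constant. They also proposed a joint training algorithm, Mapper, without a convergence guarantee.

Thus, we study how much of the benefit of joint training can be obtained efficiently. We take both hypothesis classes to be convex, so that the only obstacle is the one introduced by interpolation itself: an unknown weight for each client.

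Existing optimization guarantees keep the weights fixed (Agarwal et al., 2020; Deng et al., 2020) or give convergence to a stationary point (Marfoq et al., 2021). To our knowledge, none compares an efficient algorithm with the optimum over the central model, the local models, and the weights. We provide such guarantees, together with matching lower bounds. Appendix A discusses related works and the origins of the tools we use.

## 2 Preliminaries

We first fix the notation and then describe two baselines.

### 2.1 Notation

There are $p$ clients. Client $k$ has a sample $S_k$ of $m_k\ge1$ points drawn from $\mathcal D_k$, and all draws are independent. Let $m=\sum_km_k$ and $w_k=m_k/m$. We write $\mathbb E_k$ and $\widehat{\mathbb E}_k$ for the true and empirical expectations of client $k$. We consider two losses.

- *Squared loss:* $\ell(z,y)=|z-y|^2$, with labels and predictions in the unit ball of a Euclidean space.
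- *Cross-entropy loss:* $\ell(z,y)=-\log z_y$, where predictions are probability vectors with all entries at least $\kappa>0$.

The central class $\mathcal H_c$ and the local class $\mathcal H_l$ are convex sets of predictors, and we assume that all minima below are attained. Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_p)$ of the form
$$f_k=(1-\lambda_k)h+\lambda_kg_k,\qquad h\in\mathcal H_c,\quad g_k\in\mathcal H_l,\quad\lambda_k\in[0,1].$$
The loss of a tuple is $\mathcal L(f)=\sum_kw_k\mathbb E_k[\ell(f_k(x),y)]$, and $\widehat{\mathcal L}$ is its empirical version. Let $f^*$ minimize $\mathcal L$ over $\mathcal F$, with components $h^*,g_k^*,\lambda_k^*$. The *excess loss* of $f$ is $\mathcal L(f)-\mathcal L(f^*)$.

Let $\theta_k$ be the Bayes predictor of client $k$. The *approximation error* is
$$\tau=\mathcal L(f^*)-\mathcal L(\theta).$$
It does not include label noise. For the squared loss, $B$ denotes a number such that $\mathbb E_k|h(x)-g(x)|^2\le B^2$ for all $k$, $h\in\mathcal H_c$, and $g\in\mathcal H_l$.

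Let $N_c(\gamma)$ and $N_l(\gamma)$ be the empirical $L_2$ covering numbers of the two classes, with centers in the class, maximized over finite samples. We measure the statistical error by
$$\rho=\inf_{0<\gamma\le1}\left(\gamma+\frac{\log N_c(\gamma)+p\log(3N_l(\gamma)/\gamma)}{m}\right)^{1/2}.\tag{1}$$

For functions on the sample, let $\langle u,v\rangle_k=\widehat{\mathbb E}_k[u\cdot v]$ and $\langle u,v\rangle=\sum_kw_k\langle u_k,v_k\rangle_k$, with norms $\|\cdot\|_k$ and $\|\cdot\|$. We identify a central model $h$ with the tuple $(h,\dots,h)$. The letter $C$ denotes absolute constants.

### 2.2 Separate training

Given a central model $h$, client $k$ can find its best interpolated model by solving the convex problem
$$\min\big\{\widehat{\mathbb E}_k[\ell(f_k(x),y)]:\ f_k\in\operatorname{conv}(\{h\}\cup\mathcal H_l)\big\}.\tag{2}$$
By *separate training* we mean choosing $h$ to minimize the empirical loss on the pooled data and then solving (2) at each client.

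### 2.3 Joint training

The minimizer of $\widehat{\mathcal L}$ over $\mathcal F$ has expected excess loss $O(\rho)$, for fixed $\kappa$ in the case of cross-entropy (Lemma 8). Mapper searches for it by alternating between (2) and a gradient step on $h$. By the chain rule, the gradient of client $k$ carries the factor $1-\lambda_k$. The following example shows that Mapper and separate training can both fail when $\tau=0$.

**Example 1.** Consider the squared loss and two clients with $w_1=1/6$. Client 1 always sees $(x_1,1)$ and client 2 always sees $(x_2,0)$. Let $\mathcal H_l=\{0\}$ and $\mathcal H_c=\{h_a:a\in[-1,1]\}$, where $h_a(x_1)=a$ and $h_a(x_2)=(1+a)/2$. The choice $a=1$, $\lambda_1=0$, $\lambda_2=1$ has zero loss.

For every $a\in(-1,0)$, both clients choose $\lambda_k=1$. The loss is then $1/6$, and Mapper never moves. The pooled minimizer $a=-1/9$ lies in this interval.

## 3 Our contributions

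We modify Mapper by removing the factor $1-\lambda_k$ from the central update. The idea comes from GLMtron (Kakade et al., 2011), which removes the derivative of a link function, so we call the algorithm Mappertron.

- **Squared loss.** Mappertron has excess loss at most $B\sqrt\tau+O(\rho)$. No efficient learner can replace $B\sqrt\tau$ by $(1-\epsilon)B\sqrt\tau$, for any value of the ratio $\sqrt\tau/B$.
- **Cross-entropy loss.** Up to statistical error, Mappertron has excess loss at most $\min\{1/e,\ \kappa^{-1}\sqrt{\tau/2}\}$. No efficient learner can improve the constant $1/e$.
- **The price of separate training.** For cross-entropy, the worst-case excess loss of separate training is exactly $1/e$, and it is approached even when $\tau=0$.

The upper bounds are unconditional and allow each client an arbitrary input distribution. The computational lower bounds use the following standard conjecture (Feige, 2002; Alekhnovich, 2003; see Bangachev et al., 2024, for an overview).

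**Assumption (noisy XOR).** Fix $K\ge3$, $\nu\in(0,1/2)$, and $c>0$. Draw a uniform secret $\sigma\in\mathbb F_2^N$ and at most $N^{K/2-c}$ independent equations. Each equation consists of a uniform $K$-subset of $[N]$ and the sum of $\sigma$ over that subset, flipped with probability $\nu$. Then every polynomial-time algorithm has advantage $o(1)$ in distinguishing these equations from equations with independent uniform right-hand sides.

Our hard problems come in *simple families*. These are sequences of problems indexed by $d$, with randomly chosen distributions $\mathcal D_k$ and the following properties.

1. There are $\operatorname{poly}(d)$ clients, each with $n=\lfloor d^{1/4}\rfloor$ samples.
2. The classes are known, $\mathcal H_l$ consists of one constant predictor, and $\mathcal H_c$ is described by semidefinite constraints of polynomial size.
3. The statistical error $\rho$ tends to zero.

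On a simple family, Mappertron runs in polynomial time and the joint empirical minimizer has vanishing excess loss. An *efficient learner* is any randomized polynomial-time algorithm that receives all the samples, a client index, and an input, and returns a prediction. Its predictions need not come from $\mathcal F$.

## 4 Algorithm: Mappertron

Let $G$ bound the norm of the gradient of $\ell$ in its first argument. We take $G=4$ for the squared loss and $G=1/\kappa$ for cross-entropy.

> **Algorithm Mappertron**
>
> **Initialize:** Choose any $h^1\in\mathcal H_c$. Set $T=m$ and $\eta=2/(G\sqrt T)$. In each round $t=1,\dots,T$:
>
> 1. Each client solves (2) with $h=h^t$ to obtain $f_k^t$. On each of its examples it computes $\psi_k^t(x,y)=-\nabla\ell(f_k^t(x),y)$.
> 2. Update the central model by least squares:
> $$h^{t+1}\in\operatorname*{argmin}_{h\in\mathcal H_c}\ \sum_k\sum_{(x,y)\in S_k}\big|h(x)-h^t(x)-\eta\,\psi_k^t(x,y)\big|^2.$$
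>
> **Output** the tuple $\hat f\in\{f^1,\dots,f^T\}$ with the smallest empirical loss.

Step 2 trains an ordinary global model on labels that the clients compute locally. The algorithm returns a single central model and needs neither $B$ nor $\tau$. Our analysis uses only the following property of the iterates.

**Lemma 1 (Appendix B.1).** *For all $t$, $k$, and $g\in\mathcal H_l$, we have $\langle\psi_k^t,g-f_k^t\rangle_k\le0$. Moreover, for every $h\in\mathcal H_c$ there is a round $t$ with $\langle\psi^t,h-f^t\rangle\le2G/\sqrt m$.*

Any no-regret update for linear losses over $\mathcal H_c$ can replace Step 2, with its average regret replacing $2G/\sqrt m$. For bounded linear models, a projected gradient step on the parameters suffices. Each client then receives one model and sends one gradient per round.

## 5 Squared loss

### 5.1 Learning guarantees

The reason for removing the factor $1-\lambda_k$ is geometric. In the next lemma, $\delta=0$ corresponds to an exact local fit.

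**Lemma 2.** *Let $\theta,f,g,h$ be points of a Hilbert space, and let $\theta$ be within distance $\Delta$ of the segment $[g,h]$. If $\langle\theta-f,g-f\rangle\le\delta\|f-g\|+\delta^2$ for some $\delta\ge0$, then*
$$\|\theta-f\|^2\le\langle\theta-f,h-f\rangle+\Delta^2+\Delta\|h-g\|+2\delta\|\theta-h\|.$$

*Proof.* Let $o=(\theta+g)/2$, $R=\|\theta-g\|/2$, and $u=\|f-o\|$. We have $\langle\theta-f,g-f\rangle=u^2-R^2$ and $\|f-g\|\le u+R$. The hypothesis gives $(u-R)(u+R)\le\delta(u+R)+\delta^2$, which implies $u\le R+2\delta$. Therefore,
$$\begin{aligned}\langle\theta-f,\theta-h\rangle&\le\tfrac12\langle\theta-g,\theta-h\rangle+(R+2\delta)\|\theta-h\|\\&=\tfrac14\Big[\big(\|\theta-g\|+\|\theta-h\|\big)^2-\|h-g\|^2\Big]+2\delta\|\theta-h\|.\end{aligned}$$
By the triangle inequality, $\|\theta-g\|+\|\theta-h\|\le\|h-g\|+2\Delta$. Hence the first term on the last line is at most $\Delta^2+\Delta\|h-g\|$. The left side equals $\|\theta-f\|^2-\langle\theta-f,h-f\rangle$. ∎

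Take $h=h^*$, $g=g_k^*$, and $\Delta=\delta=0$. The lemma says that moving toward $h^*$ helps every client that is not already fit perfectly, including clients that currently ignore the central model. Their gradients therefore cannot cancel in this direction. Approximation error permits some cancellation, and the term $\Delta\|h-g\|$ bounds it.

**Theorem 3 (Appendix C.1).** *For the squared loss, the output of Mappertron satisfies*
$$\mathbb E[\mathcal L(\hat f)]\le\mathcal L(f^*)+B\sqrt\tau+C\rho.$$

A class of $[-1,1]$-valued functions with pseudo-dimension $d$ has $\log N(\gamma)\le Cd\log(3/\gamma)$ (Haussler, 1995). Taking $\gamma=1/m$ in (1) gives a more explicit statement.

**Corollary 4.** *If $\mathcal H_c$ and $\mathcal H_l$ are real-valued with pseudo-dimensions $d_c$ and $d_l$, then*
$$\mathbb E[\mathcal L(\hat f)]\le\mathcal L(f^*)+B\sqrt\tau+C\sqrt{\frac{(d_c+(d_l+1)p)\log(3m)}{m}}.$$

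The last term is the rate that Mansour et al. (2020) give for the exact joint minimizer, with $d_l+1$ in place of $d_l$ to account for the weights. Thus, when $\tau=0$, this rate is attained by solving a sequence of convex problems. It depends on the local sample sizes only through their sum.

### 5.2 Lower bound

One might hope to replace $B\sqrt\tau$ by a multiple of $\tau$, or at least to reduce its coefficient. Neither is possible.

**Theorem 5 (Appendix C.2).** *Assume the hardness of noisy XOR. Let $\alpha\in(0,1/2)$ be a dyadic rational and let $r=\alpha/(1-2\alpha)$. There are a constant $B>0$ and a simple family with labels in $\{-1,1\}$ such that:*

1. *$|h(x)-g(x)|\le B$ for all $h\in\mathcal H_c$, $g\in\mathcal H_l$, and $x$;*
2. *every problem in the family has $\tau\le\tau_0$, where $\tau_0=r^2B^2$;*
3. *every efficient learner has expected excess squared loss at least $B\sqrt{\tau_0}-o(1)$.*

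*If $\alpha$ is a power of $1/2$, then $B\ge1/2$.*

The ratios $r$ in the theorem are dense in $(0,\infty)$. Hence Theorem 3 has the optimal coefficient for every bound on $\sqrt\tau/B$. The last statement shows that $\tau_0$ can be arbitrarily small while $B$ remains of constant order.

In the construction, a fraction $\alpha$ of the clients have Bayes predictor $(1+r)h$ for a hidden $h\in\mathcal H_c$, and the others have $-rh$. The two groups cancel on average. A direct encoding of XOR equations would give groups of equal size and strength. To obtain unequal groups, we let the group of a client depend on the Hamming syndrome of several secret bits.

The same proof shows that nonnegativity of the weights is essential to Theorem 3. If the coefficient of the central model may lie in $[-1,1]$, efficient learners have constant excess loss even with zero approximation error (see the end of Appendix C.2).

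## 6 Cross-entropy loss

### 6.1 Learning guarantees

The cross-entropy loss can be as large as $\log(1/\kappa)$. Nevertheless, the price of efficiency is bounded by an absolute constant.

**Theorem 6 (Appendix D.1).** *For the cross-entropy loss, the output of Mappertron satisfies*
$$\mathbb E[\mathcal L(\hat f)]-\mathcal L(f^*)\le\min\left\{\frac1e+\frac{C\rho}{\kappa^2},\ \ \frac1\kappa\sqrt{\frac\tau2}+\frac{C(\rho+\sqrt\rho)}{\kappa^2}\right\}.$$
*Separate training has expected excess loss at most $1/e+C\rho/\kappa$.*

Thus, for convex classes and enough data, joint training reduces perplexity by a factor of at most $e^{1/e}\approx1.445$ relative to separate training. A variant of the example of Mansour et al. (2020) shows that this factor is exact.

**Example 2.** Take two labels and no input. A fraction $\alpha$ of the clients have distribution $(\kappa,1-\kappa)$, and the others have $(1-\kappa,\kappa)$. Let $\mathcal H_c$ be the segment between these distributions, and let $\mathcal H_l$ contain only the second. Then $\tau=0$. With unlimited data, separate training chooses the population average as its central model. As $\kappa\to0$, its excess loss tends to $\alpha\log(1/\alpha)$, which equals $1/e$ at $\alpha=1/e$. For every fixed $\kappa$, the excess loss of Mappertron tends to zero.

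### 6.2 Lower bound

Without a bound on the approximation error, no efficient method improves on the worst-case guarantee of separate training.

**Theorem 7 (Appendix D.2).** *Assume the hardness of noisy XOR for $K=3$. For every $\epsilon>0$ there is a simple family, with a fixed label set and a fixed $\kappa>0$, on which every efficient learner has expected excess cross-entropy loss at least $1/e-\epsilon-o(1)$.*

## 7 Conclusion

Under the noisy XOR assumption, the computational price of model interpolation over convex classes is exactly $B\sqrt\tau$ for the squared loss and $1/e$ in the worst case for cross-entropy. Removing the interpolation weight from the central update attains both values. The lower bounds concern worst-case classes and clients with too little data to learn the central model alone. We have not determined the exact dependence on $\tau$ for cross-entropy, and our guarantees do not cover non-convex classes.

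## Appendix A. Related works

### A.1 Model interpolation in federated learning

The objective studied here and the Mapper algorithm are due to Mansour et al. (2020). Deng et al. (2020) train the central model on the pooled loss. They propose an update for the weights and analyze convergence with the weights fixed. Agarwal et al. (2020) jointly train a sum of central and local models, with no weights to learn. Marfoq et al. (2021) learn several shared models and client-specific weights by an EM-type method that converges to a stationary point. Example 1 shows that stationarity does not suffice for our objective.

### A.2 Surrogate gradients

Omitting a chain-rule factor underlies matching losses (Auer et al., 1995), Isotron (Kalai and Sastry, 2009), and GLMtron (Kakade et al., 2011). For single neurons and single-index models, Frei et al. (2020) and Gollakota et al. (2023) prove agnostic bounds of order $\sqrt{\mathrm{opt}}$. The latter work leaves the tightness of its bound open. In those models, one link function acts on each prediction. Here each client projects its whole label vector onto a convex set that depends on the central model, and Lemma 2 takes the place of monotonicity of the link.

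The regret calculation in Lemma 1 is that of Zinkevich (2003). The likelihood-ratio inequality used for separate training is the optimality condition for log-optimal portfolios (Bell and Cover, 1980).

### A.3 Computational lower bounds

Kothari et al. (2017) give sum-of-squares evidence for the XOR threshold. Barak and Moitra (2016) relate XOR equations to tensor completion, and our reductions follow them in viewing an equation as a tensor entry. Our central classes are the max-norm balls studied by Srebro and Shraibman (2005). Bairaktari et al. (2022) prove hardness for a different multi-task problem, in which tasks share a small set of features.

## Appendix B. Supplementary material for both losses

### B.1 Proof of Lemma 1

First-order optimality in (2) gives $\langle\psi_k^t,v-f_k^t\rangle_k\le0$ for every $v\in\{h^t\}\cup\mathcal H_l$. This proves the first claim. It also gives
$$\langle\psi^t,h-f^t\rangle\le\langle\psi^t,h-h^t\rangle.$$
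Step 2 is a projection onto a convex set in the norm $\|\cdot\|$, so
$$\|h^{t+1}-h\|^2\le\|h^t-h\|^2-2\eta\langle\psi^t,h-h^t\rangle+\eta^2G^2.$$
Summing over $t$ and using $\|h^1-h\|\le2$ yields
$$\frac1T\sum_t\langle\psi^t,h-f^t\rangle\le\frac2{\eta T}+\frac{\eta G^2}2=\frac{2G}{\sqrt m}.\qquad∎$$

Exact solutions are not needed. Suppose both steps return feasible points with objective error at most $\epsilon$. By smoothness, the local optimality conditions hold up to $O(\sqrt\epsilon)$ for fixed $\kappa$. The central iterate is within $\sqrt\epsilon$ of the exact projection, which adds $O(\sqrt\epsilon/\eta)$ to the last display. Taking $\epsilon=m^{-2}$ therefore changes the final bounds only by terms of the order of their statistical error.

### B.2 Uniform convergence

In the proofs of the upper bounds, we fix $\gamma$ and write $\rho$ for the expression in (1) at that value. Note that $\rho\ge\max\{\gamma,m^{-1/2}\}$.

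Given the sample inputs, choose a minimal $\gamma$-cover of $\mathcal H_c$ in $\|\cdot\|$ and a minimal $\gamma$-cover of $\mathcal H_l$ in each $\|\cdot\|_k$. Choose also a $\gamma$-cover of $[0,1]$ with at most $1/\gamma$ points. Together these define a net in $\mathcal F$ with at most $N_c(N_l/\gamma)^p$ elements. Rounding the components of $f\in\mathcal F$ gives a net point $f'$, with central model $h'$, such that
$$\|f_k-f_k'\|_k\le\|h-h'\|_k+3\gamma,\qquad\|f-f'\|\le4\gamma.\tag{3}$$

**Lemma 8.** *Let $\phi_k(z;x,y)$ be fixed functions that are bounded by $A$ in absolute value and $A$-Lipschitz in $z$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\sum_kw_k\big|(\mathbb E_k-\widehat{\mathbb E}_k)\,\phi_k(f_k(x);x,y)\big|\le CA\rho.$$

*Proof.* Write the absolute values as a maximum over $2^p$ sign vectors and symmetrize. Conditionally on the sample, replacing $f$ by $f'$ changes the Rademacher average by at most $4A\gamma$. The maximal inequality for finitely many sub-Gaussian variables then gives the bound
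$$8A\gamma+2A\sqrt{2\log\big(N_c(2N_l/\gamma)^p\big)/m}\le CA\rho.\qquad∎$$

Applying the lemma to the loss shows that the output of Mappertron satisfies
$$\mathbb E[\mathcal L(\hat f)]\le\mathbb E\big[\min_t\mathcal L(f^t)\big]+CG\rho.\tag{4}$$

### B.3 Tools for the lower bounds

Let $\Gamma_D$ be the set of $D\times D$ matrices with entries $u_i\cdot v_j$, where $u_i,v_j$ are vectors of norm at most one. These are the off-diagonal blocks of positive semidefinite matrices with diagonal at most one. Hence $\Gamma_D$ is convex and compact, and least squares over it is a semidefinite program.

By Grothendieck's inequality, $\Gamma_D$ lies in twice the convex hull of the rank-one sign matrices. There are at most $4^D$ such matrices. Sample $j$ of them from a convex decomposition and take twice their average (Maurey's argument). In any given empirical $L_2$ norm, the expected squared error is at most $4/j$. Moving the resulting centers into $\Gamma_D$ at most doubles the radius, so
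$$\log N_{\Gamma_D}(\gamma)\le CD/\gamma^2.\tag{5}$$

**Lemma 9.** *Suppose that $n+1$ samples per client from a simple family are indistinguishable in polynomial time from the same inputs with independent uniform labels. Then every efficient learner has expected loss at least $L_0-o(1)$. Here $L_0=1$ for the squared loss with labels $\pm1$, and $L_0=\log|\mathcal Y|$ for cross-entropy with label set $\mathcal Y$.*

*Proof.* For the squared loss, clip the predictions to $[-1,1]$, which does not increase the loss. For cross-entropy, mix them with the uniform distribution at a fixed weight $\epsilon$, which increases the loss by at most $-\log(1-\epsilon)$. The loss now lies in $[0,A]$ for a constant $A$.

Train on $n$ samples per client and evaluate on the remaining sample of a uniformly random client. Accept with probability equal to the observed loss divided by $A$. With uniform labels, the acceptance probability is at least $L_0/A$. By indistinguishability, it is at least $L_0/A-o(1)$ on the family. Since $\epsilon$ is arbitrary, the claim follows. ∎

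## Appendix C. Supplementary material for the squared loss

### C.1 Proof of Theorem 3

Let $\xi=y-\theta_k(x)$ be the noise on the sample of client $k$.

**Bounding the noise.** Condition on the inputs and use the net of Appendix B.2. For a central net point $h'$, let $V_k(h')$ consist of the vectors $(1-\lambda')h'+\lambda'g'-g_k^*$, where $\lambda'$ and $g'$ range over their covers. Define
$$\zeta_k(h')=\max_{v\in V_k(h')}\frac{|\langle\xi,v\rangle_k|}{\|v\|_k},$$
with $0/0=0$. Note that $\zeta_k\le\|\xi\|_k\le2$.

By Hoeffding's lemma, each variable $X=\sqrt{m_k}\langle\xi,v\rangle_k/\|v\|_k$ is sub-Gaussian with variance proxy one, so $\mathbb Ee^{X^2/4}\le\sqrt2$. Thus $\mathbb Ee^{m_k\zeta_k(h')^2/4}\le\sqrt2N_l/\gamma$. Independence across clients, a sum over $h'$, and Jensen's inequality give
$$\mathbb E\max_{h'}\sum_km_k\zeta_k(h')^2\le4\log\big(N_c(\sqrt2N_l/\gamma)^p\big).$$
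Define $Z\ge0$ by $Z^2=\max_{h'}\sum_kw_k\zeta_k(h')^2+16\gamma$. Then $\mathbb EZ\le C\rho$.

Now take any $f\in\mathcal F$ with net point $f'$. Put $\gamma_k=\|f_k-f_k'\|_k$ and $\delta_k=(\zeta_k(h')^2+4\gamma_k)^{1/2}$. By (3), $\sum_kw_k\delta_k^2\le Z^2$. Moreover,
$$\langle\xi,f_k-g_k^*\rangle_k\le\zeta_k(h')\big(\|f_k-g_k^*\|_k+\gamma_k\big)+2\gamma_k\le\delta_k\|f_k-g_k^*\|_k+\delta_k^2.\tag{6}$$

**Applying Lemma 2.** Let $f=f^t$ be the iterate given by Lemma 1 for $h=h^*$. Since $\psi^t=2(\theta+\xi-f)$, that lemma yields
$$\langle\theta_k-f_k,g_k^*-f_k\rangle_k\le\langle\xi,f_k-g_k^*\rangle_k\tag{7}$$
and
$$\langle\theta-f,h^*-f\rangle\le\frac4{\sqrt m}+\sup_{\tilde f\in\mathcal F}|\langle\xi,h^*-\tilde f\rangle|.\tag{8}$$
The function $(y-\theta_k(x))\cdot(h^*(x)-\tilde f_k(x))$ has mean zero under $\mathcal D_k$. By Lemma 8, the right side of (8) therefore has expectation at most $C\rho$.

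By (6) and (7), Lemma 2 applies to client $k$ in the norm $\|\cdot\|_k$, with $g=g_k^*$, $h=h^*$, $\delta=\delta_k$, and $\Delta=\|\theta_k-f_k^*\|_k$. Averaging with weights $w_k$ and using Cauchy–Schwarz gives
$$\|\theta-f\|^2\le\langle\theta-f,h^*-f\rangle+\|\theta-f^*\|^2+\|\theta-f^*\|\,\|h^*-g^*\|+4Z.$$
The tuple $f^*$ does not depend on the sample, so $\mathbb E\|\theta-f^*\|^2=\tau$ and $\mathbb E\|h^*-g^*\|^2\le B^2$. Hence
$$\mathbb E\|\theta-f\|^2\le\tau+B\sqrt\tau+C\rho.$$
Lemma 8 with $\phi_k=|\theta_k(x)-z|^2$ replaces the left side by $\mathbb E[\mathcal L(f)]-\mathcal L(\theta)$ at a further cost of $C\rho$. The theorem follows from (4). ∎

### C.2 Proof of Theorem 5

**Client types.** Choose $b$ so that $\alpha2^b$ is an integer. Let $s:\mathbb F_2^b\to\mathbb R$ equal $1+r$ on a fraction $\alpha$ of its domain and $-r$ elsewhere. Its mean is $\alpha(1+2r)-r=0$. With $J=\mathbb F_2^b\setminus\{0\}$, its Fourier expansion is therefore
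$$s(z)=\sum_{a\in J}\hat s(a)(-1)^{a\cdot z}.$$
Let $W=\sum_a|\hat s(a)|$, so that $W\ge\max|s|\ge1$. Set $\nu=1/10$ and $B=(1-2\nu)/W$. If $\alpha=2^{-b}$, then $W=(2^b-1)r=1+r\le3/2$, which gives $B\ge1/2$.

Let $q=2^b-1$ and $q'=2^{b-1}$. Split $N=3qd$ secret bits into $3q$ blocks of size $d$, and index the first $q$ blocks by $J$. A client $k\in[d]^J$ selects one bit from each of these blocks, so there are $p=d^q$ clients. Its type is
$$z(k)=\sum_{j\in J}\sigma_{j,k_j}\,j\in\mathbb F_2^b.$$
For $a\in J$, let $J_a=\{j\in J:a\cdot j=1\}$. Then
$$|J_a|=q',\qquad a\cdot z(k)=\sum_{j\in J_a}\sigma_{j,k_j}.\tag{9}$$
Thus every Fourier term of $s(z(k))$ is a parity of the same number of secret bits.

**Distributions and classes.** An input $x\in[d]^q\times[d]^q$ selects one bit from each of the other $2q$ blocks. Let $u(x)\in\{-1,1\}$ be $-1$ raised to the sum of these bits. Then $u$ is a rank-one sign matrix of size $p\times p$. Under $\mathcal D_k$, the input is uniform and the label $y\in\{-1,1\}$ has conditional mean
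$$\theta_k(x)=B\,s(z(k))\,u(x).$$
Take $\mathcal H_c=B\Gamma_p$ and $\mathcal H_l=\{0\}$. This gives claim 1. By (5), with $m=pn$ and $\gamma=n^{-1/3}$, we have $\rho=O(n^{-1/6})$. Hence the family is simple.

**The joint optimum.** Use the central model $Bu$. Let clients with $s(z(k))=1+r$ take $\lambda_k=0$, and let the others take $\lambda_k=1$. Every prediction is then at distance exactly $Br$ from the Bayes prediction, which proves claim 2.

Clients in the second group predict zero and have loss $1$. Clients in the first group have loss $1-B^2(1+2r)$. Each $z(k)$ is uniform over the choice of $\sigma$, so
$$\mathbb E_\sigma[\mathcal L(f^*)]\le1-\alpha B^2(1+2r)=1-rB^2=1-B\sqrt{\tau_0}.\tag{10}$$

**The reduction.** Take a stream of XOR equations with arity $K=2q+q'$ and noise rate $\nu$. Generate a sample for client $k$ as follows.

1. Draw $a\in J$ with probability $|\hat s(a)|/W$.
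2. Take the first unused equation whose variables are $\{(j,k_j):j\in J_a\}$ together with one variable from each of the last $2q$ blocks.
3. Let $x$ record those $2q$ variables. Set $y=\operatorname{sign}(\hat s(a))(-1)^\beta$, where $\beta$ is the right-hand side of the equation.

Among equations of the requested form, the selection ignores both $x$ and the noise. Hence, given $\sigma$, the samples are independent, and each input is uniform and independent of $a$. By (9),
$$\mathbb E[y\mid x,\sigma]=(1-2\nu)\sum_{a\in J}\frac{\hat s(a)}W(-1)^{a\cdot z(k)}u(x)=\theta_k(x).$$
If the right-hand sides are uniform, the labels are instead independent and uniform.

It remains to count the equations needed for $n+1$ samples per client. A given set of $q'$ client variables is requested at most $(n+1)d^{q-q'}=O(d^{q-q'+1/4})$ times. A random equation matches such a request with probability $d^{2q}/\binom NK=\Omega(d^{-q'})$. Among $\lfloor d^{q+1/3}\rfloor$ equations, the expected number of matches is thus $\Omega(d^{q-q'+1/3})$. By Chernoff's bound and a union bound, these equations serve all requests with probability $1-o(1)$.

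Since $K/2\ge q+1/2$, we have used at most $N^{K/2-1/6}$ equations. The XOR assumption and Lemma 9 show that every efficient learner has expected loss at least $1-o(1)$. Together with (10), this proves claim 3. ∎

**Signed weights.** The reduction applies to any nonzero function $s$ with mean zero. For $b=1$ and $s(z)=(-1)^z$, it gives $\theta_k=\pm Bu$ with $B=4/5$. Signed weights represent these predictors exactly, while every efficient learner has excess loss at least $B^2-o(1)$ relative to them.

## Appendix D. Supplementary material for the cross-entropy loss

### D.1 Proof of Theorem 6

In ratios, $h$ abbreviates $h(y\mid x)$. We write $\log_+u=\max\{\log u,0\}$ and use the inequality $\log_+u\le u/e$ for $u>0$.

**Mappertron.** For this loss, $\langle\psi_k^t,v-f_k^t\rangle_k=\widehat{\mathbb E}_k[v/f_k^t]-1$. Let $f=f^t$ be the iterate given by Lemma 1 for $h=h^*$, and put
$$a_k=\mathbb E_k[h^*/f_k]-1,\qquad b_k=\big(\mathbb E_k[g_k^*/f_k]-1\big)_+.$$
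By Lemma 1 and Lemma 8 with $A=\kappa^{-2}$, there is a random variable $\delta\ge0$ such that
$$\sum_kw_ka_k\le\delta,\qquad\sum_kw_kb_k\le\delta,\qquad\mathbb E\delta\le C\rho/\kappa^2.$$
Let $X_k=\mathbb E_k\log(f_k^*/f_k)$ be the excess loss of client $k$. Jensen's inequality gives
$$X_k\le\log\big(1+(1-\lambda_k^*)a_k+\lambda_k^*b_k\big)\le\log_+(1+a_k)+b_k.\tag{11}$$
Therefore $\sum_kw_kX_k\le(1+\delta)/e+\delta$. Taking expectations and applying (4) proves the first bound.

For the second bound, let $\tau_k=\mathbb E_k\operatorname{KL}(\theta_k(x)\,\|\,f_k^*(x))$, so that $\sum_kw_k\tau_k=\tau$. Suppose $a_k<0$. Then (11) gives $X_k\le b_k$, and hence $\mathbb E_k\operatorname{KL}(\theta_k(x)\,\|\,f_k(x))\le\tau_k+b_k$. Since $0\le h^*/f_k\le1/\kappa$, Pinsker's inequality yields
$$-a_k=\mathbb E_k\sum_{y'}\big(f_k(y'\mid x)-\theta_k(y'\mid x)\big)\frac{h^*(y'\mid x)}{f_k(y'\mid x)}\le\frac1\kappa\sqrt{\frac{\tau_k+b_k}2}.$$
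For every $k$, (11) also gives $X_k\le a_k+(-a_k)_++b_k$. Averaging, we obtain
$$\sum_kw_kX_k\le2\delta+\frac1\kappa\sqrt{\frac{\tau+\delta}2}.$$
Taking expectations and applying (4) proves the second bound.

**Separate training.** Let $\hat h$ be the pooled empirical minimizer. First-order optimality over $\mathcal H_c$ gives $\sum_kw_k\widehat{\mathbb E}_k[h^*/\hat h]\le1$. The predictor $f_k'=(1-\lambda_k^*)\hat h+\lambda_k^*g_k^*$ is feasible in (2), and $f_k^*/f_k'\le\max\{1,h^*/\hat h\}$ pointwise. Hence
$$\widehat{\mathcal L}(f')-\widehat{\mathcal L}(f^*)\le\sum_kw_k\widehat{\mathbb E}_k\log_+(h^*/\hat h)\le1/e.$$
The output of separate training has empirical loss at most $\widehat{\mathcal L}(f')$. Lemma 8 with $A=1/\kappa$ completes the proof. ∎

### D.2 Proof of Theorem 7

**Distributions and classes.** Fix an integer $b$, a set $A\subset\mathbb F_2^b$ of density $\alpha\in(0,1/2)$, and constants $\mu,\nu\in(0,1/2)$. There are $d$ clients, the inputs are uniform pairs $(i,j)\in[d]^2$, and $\mathcal Y=\mathbb F_2^b$. Draw independent uniform secrets $\sigma_k,u_i,v_j\in\mathbb F_2^b$. Client $k$ observes
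$$y=\sigma_k+u_i+v_j+\omega,$$
where $\omega$ has fresh independent Bernoulli$(\nu)$ coordinates.

Let $\kappa=\mu2^{-b}$, and let $\mathcal H_l$ contain only the uniform prediction. Let $\mathcal H_c$ consist of the conditional distributions $h$ with entries at least $\kappa$ such that $(h(y\mid i,j))_{i,j}\in\Gamma_d$ for every $y$. Applying (5) to each label gives $\log N_c(\gamma)\le C4^bd/\gamma^2$. Thus $\rho\to0$ and the family is simple.

**The joint optimum.** Let $\pi$ be the distribution $\pi(z)=(1-\mu)\mathbf 1_{z\in A}/|A|+\mu2^{-b}$, and define
$$h(y\mid i,j)=\pi(y+u_i+v_j).$$
This entry is the inner product of the basis vector indexed by $u_i$ with the probability vector $(\pi(y+z+v_j))_z$. Both have Euclidean norm at most one, so $h\in\mathcal H_c$.

Let clients with $\sigma_k\in A$ use $h$, and let the others use the uniform prediction. With probability at least $1-b\nu$ we have $\omega=0$, and then a client in the first group assigns its label probability at least $(1-\mu)2^{-b}/\alpha$. In all cases it assigns at least $\mu2^{-b}$. For $b\nu<1$, this gives
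$$\mathbb E[\mathcal L(f^*)]\le\log2^b-\alpha\left[(1-b\nu)\log\frac{1-\mu}\alpha-b\nu\log\frac1\mu\right].$$
Choose $b$ and $A$ so that $\alpha$ is close to $1/e$. Then choose $\mu$, and finally $\nu$, small enough that
$$\mathbb E[\mathcal L(f^*)]\le\log2^b-1/e+\epsilon.\tag{12}$$

**The reduction.** Take $\lfloor d^{4/3}\rfloor$ random triples on $3d$ variables. Attach $b$ noisy parities to each triple, using $b$ independent secrets. These right-hand sides are indistinguishable from uniform by a hybrid argument over the $b$ coordinates. Indeed, to compare consecutive hybrids, use a 3-XOR challenge for one coordinate, generate the earlier coordinates from fresh secrets, and make the later ones uniform.

Split the variables into three blocks of size $d$, and keep the triples with one variable $k,i,j$ in each block. Such a triple is a sample from $\mathcal D_k$. Each client receives $\Omega(d^{1/3})$ samples in expectation. By Chernoff's bound and a union bound, all clients receive at least $n+1$ with probability $1-o(1)$.

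Lemma 9 now shows that every efficient learner has expected loss at least $\log2^b-o(1)$. Comparing with (12) proves the theorem. ∎
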